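# On two-sided bounds for the multipliers in Carathéodory's lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carathéodory's lemma rewrites a linear combination of $m$ vectors of $\mathbb{R}^n$ with at most $n$ terms. Haeser showed that the new coefficients can be bounded from above in terms of the old ones, and observed that the converse fails. We ask how many terms must be kept if each retained coefficient is also to be at least a fixed fraction $\gamma>0$ of its original value. The answer is exactly $2n$. With $2n-1$ terms no such fraction exists, while with $2n$ terms one can take $\gamma$ of order $1/\ln(2n)$, whatever the value of $m$. With $(2+\varepsilon)n$ terms, $\gamma$ depends only on $\varepsilon$. With $s\ge 3n$ terms and $n\geq 3$, the best fraction is $1-e^{-\Theta(s/n)}$. These lower bounds hold together with an upper bound that is optimal up to an absolute factor when $m\ge 4n$. We apply the result to the multipliers of the internal penalty method and to the centrality condition of Chen and Goldfarb.

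**Mathematical subject classification:** 90C30, 52A35, 11K38.

**Key words:** Carathéodory's lemma, Steinitz's theorem, discrepancy, interior point methods.

## 1 Introduction

Two theorems from the early twentieth century count the vectors needed to describe a cone in $\mathbb{R}^n$. By Carathéodory's theorem [6], each point of a cone is generated by $n$ of its generators. By Steinitz's theorem [18], a set that positively spans $\mathbb{R}^n$ has a subset of at most $2n$ vectors that does so, and $2n-1$ may not be enough. The first result is routinely applied to Lagrange multipliers. We will see that the number in the second is the right one when the sizes of the multipliers must be preserved.

Consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{1}$$

with $f\colon\mathbb{R}^n\to\mathbb{R}$ and $g\colon\mathbb{R}^n\to\mathbb{R}^p$ continuously differentiable. Interior point methods produce points $x^k$ and multipliers $\mu^k>0$ with

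$$\nabla f(x^k)+\sum_{j=1}^p\mu_j^k\nabla g_j(x^k)=\varepsilon_k, \tag{2}$$

and their analysis often begins by shortening this sum. Haeser [9, Theorem 2.1] proved that a combination $\sum_{i=1}^m\alpha_iv_i$ can be rewritten on a linearly independent subset with coefficients satisfying

$$0<\bar\alpha_i/\alpha_i\le 2^{m-1}.$$

Hence the reduced multipliers are bounded, or tend to zero, whenever the original ones do. He also pointed out that both converses are false. For instance, $(1+10^k)v+10^k(-v)$ reduces to $1\cdot v$.

This suggests the following question. *How many terms must be kept in order to have $\bar\alpha_i/\alpha_i\ge\gamma>0$ for every retained index, and how large can $\gamma$ be?* The question also comes from the algorithms themselves, since centrality conditions bound each multiplier from both sides.

We prove that the threshold is $2n$ terms, and that $\gamma$ can be chosen independently of $m$. For $s=2n$ terms we obtain $\gamma$ of order $1/\ln(2n)$. For every $s\ge2n$ we obtain

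$$\gamma=1-e^{-(s-2n+1)/(2048n)},$$

and for $n\ge3$ and $s\ge 3n$ this exponential rate is optimal up to the constant in the exponent. We do not know whether the logarithm is needed at $s=2n$.

To our knowledge, lower bounds of this kind have not been studied. The closest work is on the quantitative Steinitz theorem of Bárány, Katchalski and Pach [2], in which one selects $2n$ points whose convex hull contains a ball. A standard proof of Steinitz's theorem keeps a basis and applies Carathéodory's lemma to find $n$ more vectors (see [3]). Ivanov [10], following [1, 11], does this with a basis of maximal volume, and we start from the same construction. The second group of coefficients may then be arbitrarily small. This is harmless for convex hulls, but it is the whole difficulty here.

We overcome it with the partial colouring method of Beck [4] and Spencer [17], and with discrepancy bounds from [12, 14]. Related pigeonhole arguments shorten integer combinations in [8] and give exponentially accurate sparse integer approximations in [13]. Discrepancy is used for approximate Carathéodory theorems in [15]. Our representations are exact and have real coefficients. For a one-sided trade-off between the number of terms and the size of a sum, see [5].

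Section 2 contains the two-sided lemma. In Section 3 we show in what sense its bounds are optimal. Section 4 gives the consequences for interior point methods.

## 2 Two-sided Carathéodory's lemma

**Theorem 2.1.** *There is an absolute constant $C\geq 2$ with the following property. Let $x=\sum_{i=1}^m\alpha_iv_i$ with $v_i\in\mathbb{R}^n$ and $\alpha_i\ne0$ for every $i$. Let $s$ be an integer with $2n\le s<m$, and put*

$$q=s-2n+1,\qquad \gamma=\max\left\{1-e^{-q/(2048n)},\ \frac{1}{C\ln(2n)}\right\},\qquad \Gamma=\frac{2m}{q}.$$

*Then there exist $I\subset\{1,\dots,m\}$ with $|I|\le s$ and scalars $\bar\alpha_i$, $i\in I$, such that*

1. $x=\sum_{i\in I}\bar\alpha_iv_i$;
2. $\gamma\le\bar\alpha_i/\alpha_i\le\Gamma$ *for every* $i\in I$;
3. $\|\alpha_jv_j\|\le\gamma^{-1}\sum_{i\in I}\|\bar\alpha_iv_i\|$ *for every $j\in\{1,\dots,m\}$ and every norm.*

Item 3 says that even the discarded terms are controlled by the retained ones.

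We will need three lemmas. We write $\mathbf 1$ for a vector of ones, and we say that a matrix has *bounded minors* if each of its square submatrices has determinant at most $1$ in absolute value. The first lemma is the usual property of basic solutions.

**Lemma 2.2.** *Let $T$ be a matrix with $n$ rows and columns indexed by $J$. Let $0\le a<\Gamma$, and let $z\in[a,\Gamma]^J$ satisfy $\sum_jz_j<m$. Then there is $z'\in[a,\Gamma]^J$ with $Tz'=Tz$ and $\sum_jz'_j\le\sum_jz_j$ that has at most $n$ entries in $(a,\Gamma)$ and fewer than $m/\Gamma$ entries equal to $\Gamma$.*

**Proof.** Let $z'$ be a vertex of the polytope $\{y\in[a,\Gamma]^J\mid Ty=Tz\}$ that minimizes $\sum_j y_j$. The columns with $a<z_j'<\Gamma$ are linearly independent, so there are at most $n$ of them. The last claim follows from $z'\ge0$ and $\sum_jz'_j<m$. □

The second lemma is a partial colouring statement. Its error tends to zero exponentially when there are many more columns than rows. For real $t>0$ define

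$$\eta(t)=\frac{8}{e^{t/(8n)}-1}.$$

**Lemma 2.3.** *Let $T\in\mathbb{R}^{n\times t}$, $t\ge1$, have bounded minors. Then there is $\chi\in\{-1,0,1\}^t$ with more than $t/16$ entries equal to $-1$, such that $\sum_j\chi_j\le0$ and $\|T\chi\|_\infty\le\eta(t)$.*

**Proof.** Write $\eta=\eta(t)$. The $2^t$ cubes $T\xi+[0,\eta]^n$, with $\xi\in\{0,1\}^t$, lie in the zonotope

$$Z=T[0,1]^t+[0,\eta]^n.$$

The volume of a zonotope in $\mathbb{R}^n$ is the sum of the absolute values of the determinants of all $n$-element subfamilies of its generators [16]. Here the generators are the columns of $T$ and $\eta$ times the coordinate vectors. A determinant that uses $j$ columns of $T$ equals, up to sign, $\eta^{n-j}$ times a minor of $T$ of order $j$. Since $\binom tj8^{-j}\le(9/8)^t\le e^{t/8}$, we get

$$\operatorname{vol}Z\le\eta^n\sum_{j}\binom nj\binom tj\eta^{-j}\le\eta^ne^{t/8}\left(1+\frac8\eta\right)^n=\eta^ne^{t/4}.$$

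Therefore some point belongs to at least $2^te^{-t/4}>e^{0.44t}$ of the cubes. Let $\xi^0$ be the index of one of them. The number of $\xi\in\{0,1\}^t$ that differ from $\xi^0$ in at most $t/8$ entries is

$$\sum_{j\le t/8}\binom tj\le7^{t/8}\left(1+\frac17\right)^t<e^{0.38t}.$$

So one of these cubes has an index $\xi$ that differs from $\xi^0$ in more than $t/8$ entries. The two cubes intersect, hence $\|T(\xi-\xi^0)\|_\infty\le\eta$. Take $\chi=\pm(\xi-\xi^0)$, with the sign chosen so that $\sum_j\chi_j\le0$. □

The third lemma combines two published results.

**Lemma 2.4.** *There is an absolute constant $C_0$ such that, if $T\in\mathbb{R}^{n\times t}$ has bounded minors, $t\le n$ and $y\in[0,1]^t$, then some $\xi\in\{0,1\}^t$ satisfies $\|T(y-\xi)\|_\infty\le C_0\ln(2n)$.*

**Proof.** Let $\operatorname{herdisc}T$ be the maximum, over all column submatrices $T'$ of $T$, of the minimum of $\|T'\sigma\|_\infty$ over vectors $\sigma$ with entries $\pm1$. Lovász, Spencer and Vesztergombi [14] proved that every $y\in[0,1]^t$ admits $\xi\in\{0,1\}^t$ with $\|T(y-\xi)\|_\infty\le\operatorname{herdisc}T$. Jiang and Reis [12, Corollary 1.2] proved that, for an absolute constant $C_0$,

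$$\operatorname{herdisc}T\le C_0\sqrt{\ln(2n)\ln(2t)}\ \max_{M}|\det M|^{1/\operatorname{order}(M)},$$

where $M$ ranges over the square submatrices of $T$. The claim follows. □

**Proof of Theorem 2.1.** Put $w_i=\alpha_iv_i$. If all the $w_i$ vanish, take $I=\emptyset$. Otherwise we may assume that they span $\mathbb{R}^n$, since replacing $n$ by the dimension of their span can only increase $\gamma$ and decrease $\Gamma$. Note that $\gamma<1$, and that $\Gamma>2$ because $m>s>q$. Let $h$ be the largest integer smaller than $m/\Gamma=q/2$.

*Step 1: reduction to a rounding problem.* Choose a set $B$ of $n$ indices that maximizes $|\det(w_i)_{i\in B}|$, and let $N$ be its complement. Write

$$w_j=\sum_{i\in B}T_{ij}w_i,\qquad j\in N.$$

Consider the minor of $T$ with rows $R\subset B$ and columns $S\subset N$. Up to sign, it is the determinant of the vectors indexed by $(B\setminus R)\cup S$ divided by that of the vectors indexed by $B$. Thus $T$ has bounded minors, and so do its column submatrices.

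For every $z\in\mathbb{R}^N$ we have

$$x=\sum_{j\in N}z_jw_j+\sum_{i\in B}\big(1-[T(z-\mathbf 1)]_i\big)w_i. \tag{3}$$

It suffices to find $z$ such that

$$z\in(\{0\}\cup[\gamma,\Gamma])^N,\qquad|\operatorname{supp}z|\le n+q-1,\qquad\|T(z-\mathbf 1)\|_\infty\le1-\gamma. \tag{4}$$

Indeed, let $I=B\cup\operatorname{supp}z$, so that $|I|\le 2n+q-1=s$. Let $\bar\alpha_i/\alpha_i$ be the coefficient of $w_i$ in (3). For $i\in B$ this coefficient lies in $[\gamma,2-\gamma]\subset[\gamma,\Gamma]$, so items 1 and 2 hold. Since $|T_{ij}|\le1$, every index $j$ satisfies $\|w_j\|\le\sum_{i\in B}\|w_i\|$, which gives item 3.

We now prove (4) for each of the two expressions that define $\gamma$.

*Step 2: the case $\gamma=1-e^{-q/(2048n)}$.* Start with $z=\mathbf 1$. We will maintain

$$z\in(\{0\}\cup[\gamma,\Gamma])^N\quad\text{and}\quad\sum_jz_j\le m-n.$$

As long as $J=\operatorname{supp}z$ has at least $n+q$ elements, perform the following round.

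First apply Lemma 2.2 on $J$ with $a=\gamma$. This does not change $Tz$, and it leaves at most $n+h$ entries larger than $\gamma$. Hence there is a set $D\subset J$ of exactly

$$t=|J|-n-h\ge q-h>q/2$$

indices with $z_j=\gamma$. Next apply Lemma 2.3 to the columns in $D$, and replace $z_j$ by $\gamma(1+\chi_j)$ for $j\in D$.

The new entries belong to $\{0,\gamma,2\gamma\}$ and their sum has not increased, so both properties are maintained. The vector $Tz$ changes by at most $\gamma\eta(t)$ in the maximum norm. More than $t/16$ indices leave the support, so the next value of $t$ is smaller than $15t/16$.

The process therefore stops, and at that point $|\operatorname{supp}z|\le n+q-1$. Let $t_1>\dots>t_L$ be the values of $t$ in the rounds performed. Then $t_{L-l}\ge(16/15)^l\,q/2$ for $0\le l<L$. Since $t\,\eta(t)$ is a decreasing function of $t$,

$$\sum_{l=1}^L\eta(t_l)\le\eta(q/2)\sum_{l\ge0}\left(\frac{15}{16}\right)^l=\frac{128}{e^{q/(16n)}-1}.$$

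Put $u=q/(2048n)$. By convexity, $e^{128u}-1\ge128(e^u-1)$. Consequently

$$\|T(z-\mathbf 1)\|_\infty\le\frac{\gamma}{e^u-1}=e^{-u}=1-\gamma,$$

and (4) holds.

*Step 3: the case $\gamma=1/(C\ln(2n))$, where $C=C_0+2$.* Apply Lemma 2.2 to $\mathbf 1\in\mathbb{R}^N$ with $a=0$. We obtain $z\in[0,\Gamma]^N$ with $Tz=T\mathbf 1$ and

$$|\operatorname{supp}z|\le n+h\le n+q-1.$$

The set $D=\{j\mid 0<z_j<\gamma\}$ has at most $n$ elements. If it is empty, (4) holds. Otherwise apply Lemma 2.4 to the columns in $D$ with $y=z_D/\gamma$, and replace $z_D$ by $\gamma\xi$. The support does not grow, all nonzero entries now lie in $[\gamma,\Gamma]$, and

$$\|T(z-\mathbf 1)\|_\infty\le\gamma C_0\ln(2n)\le1-\gamma.$$

So (4) holds in this case too. □

In Step 2, Lemma 2.2 is applied again before every colouring. This keeps the amount that is moved equal to $\gamma$ in all rounds, which is why the accumulated error does not depend on $m$. The proof only establishes existence, and we do not claim an efficient algorithm.

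## 3 Optimality of the bounds

By a *representation* of $x=\sum_i\alpha_iv_i$ we mean an identity $x=\sum_{i\in I}\bar\alpha_iv_i$ whose *ratios* $\bar\alpha_i/\alpha_i$, $i\in I$, are positive. We denote the coordinate vectors by $e_1,\dots,e_n$. We first show that neither the number $2n$ nor the order of $\Gamma$ can be improved.

**Proposition 3.1.** *Let $0<\gamma\le1$.*

(a) *There is a combination of $2n$ vectors of $\mathbb{R}^n$ for which every representation with fewer than $2n$ terms has a ratio smaller than $\gamma$.*

(b) *Let $2n\le s<m$ and $q=s-2n+1$. There is a combination of $m$ vectors of $\mathbb{R}^n$ for which every representation with at most $s$ terms and all ratios at least $\gamma$ has a ratio at least $(m-2n+2)/(q+1)$.*

**Proof.** Fix $0<\delta<\gamma$ and consider the pair of terms

$$\delta e_i=1\cdot e_i+(1-\delta)(-e_i).$$

A representation of $\delta e_i$ that omits one of the two terms must keep the first one, with ratio $\delta$. Adding these pairs for $i=1,\dots,n$ proves (a).

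For (b), add the pairs for $i=1,\dots,n-1$ and $m-2n+2$ terms equal to $1\cdot e_n$. Both terms of every pair must be kept. This leaves at most $s-2n+2=q+1$ terms in the direction $e_n$, and their ratios add up to $m-2n+2$. □

If $m\ge4n$, the bound in (b) is at least $m/(4q)=\Gamma/8$.

One might hope that, given enough terms, no retained coefficient would need to decrease at all. For $n\ge3$ this is false, even if no upper bound is imposed, and the exponential rate in Theorem 2.1 is the true one.

**Proposition 3.2.** *Let $n\ge3$ and $s\ge2n$. There is a combination of vectors of $\mathbb{R}^n$ for which every representation with at most $s$ terms has a ratio at most $1-e^{-12s/n}$.*

**Proof.** Let $b=\lfloor n/3\rfloor\ge n/5$ and $L=\lfloor s/b\rfloor+1$. In each of $b$ disjoint triples of coordinates, place the $L$ terms

$$4^{-i}(1,i,i^2),\qquad i=1,\dots,L.$$

There are $bL>s$ terms in all, so a representation with at most $s$ terms omits a term from some triple. In that triple, let $z_i$ be the ratio of the $i$-th term, with $z_i=0$ if the term is omitted. Let $j$ be the smallest omitted index. Let $\delta\ge0$ be the least number such that $z_i\ge1-\delta$ for all retained $i$.

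Apply the linear functional that maps $(1,i,i^2)$ to $(i-j)^2-1$. We obtain

$$\sum_{i=1}^L(z_i-1)\,4^{-i}\big((i-j)^2-1\big)=0. \tag{16}$$

The index $i=j$ contributes $4^{-j}$. The other omitted indices are larger than $j$, so together they contribute at least

$$-4^{-j}\sum_{l\ge1}(l^2-1)4^{-l}=-\frac{11}{27}\,4^{-j}.$$

For a retained index we have $0\le(i-j)^2-1\le L^2$, so the retained indices together contribute at least $-\delta L^2/3$. Since the sum is zero,

$$\delta\ge\frac{16}{9L^2}\,4^{-j}\ge\frac{16}{9L^2}\,4^{-L}\ge8^{-L},$$

where we used $L^2\le\frac98\,2^L$. In particular $\delta>0$, so some retained ratio equals $1-\delta$. Finally, $L\le5s/n+1\le5.5\,s/n$, which gives $8^{-L}\ge e^{-12s/n}$. □

For $s\ge n$, let $\gamma(n,s)$ be the supremum of the numbers $\gamma\in[0,1]$ such that every finite combination in $\mathbb{R}^n$ with nonzero coefficients has a representation with at most $s$ terms and all ratios at least $\gamma$. Combinations that already have at most $s$ terms need no change, so Theorem 2.1 and the two propositions give the following answer to our question.

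**Corollary 3.3.** *With $C$ as in Theorem 2.1:*

1. $\gamma(n,s)=0$ *if* $n\le s<2n$;
2. $\gamma(n,s)\ge1/(C\ln(2n))$ *if* $s\ge2n$;
3. $\gamma(n,s)\ge1-e^{-\varepsilon/2048}$ *if* $\varepsilon>0$ *and* $s\ge(2+\varepsilon)n$;
4. $e^{-12s/n}\le1-\gamma(n,s)\le e^{-s/(6144n)}$ *if* $n\ge3$ *and* $s\ge3n$.

We have not determined whether $\gamma(n,2n)$ is bounded away from zero as $n\to\infty$. The bound of Jiang and Reis is tight for square matrices [12], so removing the logarithm would require more than a better general estimate for hereditary discrepancy.

## 4 Interior point methods

The internal penalty method for (1) approximately minimizes $f(x)-r_k\sum_{j=1}^p1/g_j(x)$ over the set $\{x\mid g(x)<0\}$, for positive parameters $r_k\to0$. Its iterates satisfy (2) with

$$\mu_j^k=r_k/g_j(x^k)^2.$$

The next result shows that $2n$ constraints explain these iterates, and it recovers the two converses that fail for the linearly independent reduction in [9].

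**Proposition 4.1.** *Let $p>2n$ and $\gamma=1/(C\ln(2n))$. Let $x^k\to x^*$ be strictly feasible points that satisfy (2) with $\mu_j^k=r_k/g_j(x^k)^2$ and $0<r_k\to0$. After passing to a subsequence, there are a fixed set $I$ of at most $2n$ constraints and weights $\omega_j^k\in[\gamma,2p]$, $j\in I$, such that $\varepsilon_k$ is the gradient at $x^k$ of*

$$f(x)-r_k\sum_{j\in I}\frac{\omega_j^k}{g_j(x)}.$$

*Along this subsequence, the reduced multipliers $\bar\mu_j^k=\omega_j^k\mu_j^k$ have the following properties.*

(a) *For $j\in I$, we have $\bar\mu_j^k\to0$ if and only if $\mu_j^k\to0$.*

(b) *If $\nabla g_j(x^*)\ne0$ for every active constraint $j$, then $\{\bar\mu^k\}$ is bounded if and only if $\{\mu^k\}$ is bounded.*

**Proof.** Apply Theorem 2.1 with $s=2n$ to the sum in (2), and pass to a subsequence on which $I$ is constant. Items 1 and 2 of the theorem give the weights, part (a), and the "if" part of (b).

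Suppose now that $\{\bar\mu^k\}$ is bounded. If $g_j(x^*)<0$, then $\mu_j^k\to0$. If $g_j(x^*)=0$, then item 3 gives

$$\mu_j^k\|\nabla g_j(x^k)\|\le\gamma^{-1}\sum_{i\in I}\bar\mu_i^k\|\nabla g_i(x^k)\|.$$

The right-hand side is bounded and $\nabla g_j(x^k)\to\nabla g_j(x^*)\ne0$, so $\{\mu_j^k\}$ is bounded. □

Lower bounds on multipliers also appear explicitly in the method of Chen and Goldfarb [7]. In our notation, with barrier parameter $r>0$, their condition C-3 (see [9, Algorithm 4.1]) reads

$$\kappa_1r\le-\mu_jg_j(x)\le\kappa_2r\quad\text{for every } j, \tag{5}$$

with $\kappa_1>0$. A linearly independent reduction may destroy the left inequality. The two-sided lemma preserves it.

**Proposition 4.2.** *Let $g(x)<0$, let $\mu$ satisfy (5), and let $2n\le s<p$. Define $\gamma$ and $\Gamma$ as in Theorem 2.1 with $m=p$. Then there are a set $I$ of at most $s$ constraints and multipliers $\bar\mu_j$, $j\in I$, such that*

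$$\sum_{j\in I}\bar\mu_j\nabla g_j(x)=\sum_{j=1}^p\mu_j\nabla g_j(x),\qquad\gamma\kappa_1r\le-\bar\mu_jg_j(x)\le\Gamma\kappa_2r\quad(j\in I).$$

*If fewer than $2n$ constraints are kept, no positive constant depending only on $n$, $p$, $\kappa_1$ and $\kappa_2$ can replace $\gamma$ in general, even for linear programs with $p=2n$.*

**Proof.** The first statement follows from items 1 and 2 of Theorem 2.1.

For the second, let $0<\delta\le1/2$ and minimize $\delta\sum_ix_i$ subject to $x_i-1\le0$ and $-x_i-1\le0$ for $i=1,\dots,n$. At $x=0$, give these constraints the multipliers $1-\delta$ and $1$, respectively. The gradient of the Lagrangian vanishes, and (5) holds with $r=1$, $\kappa_1=1/2$ and $\kappa_2=1$. If fewer than $2n$ constraints are kept, some coordinate retains at most one of its two constraints. That one must be $-x_i-1\le0$, with multiplier $\delta$, and $\delta$ is arbitrarily small. □

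The gradients retained in this section are in general linearly dependent, and Proposition 3.1 shows that this cannot be avoided. Convergence proofs under the constant positive linear dependence condition rely on independence, so they still need the one-sided lemma of [9].
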